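\documentclass{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dt}{\Delta t}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hy}{\hat y}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Order preservation of mixed-precision Runge--Kutta--Chebyshev methods:\\
a short proof for single- and multi-scale problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-precision Runge--Kutta--Chebyshev (RKC) methods evaluate almost all of their
stages in a low-precision format. Croci and Rosilho de Souza proved that their
first-order, second-order and multirate schemes nevertheless keep the order of the
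underlying methods. We derive all three results from one inequality, which is proved
by differentiating the Chebyshev recurrence and applying a short induction. The
argument needs no solution formula for the stages, no stability polynomials, and no
prior knowledge of the order of the exact schemes. Its constants are explicit and, for
every value of the damping parameter, independent of the number of stages. In the
multirate case it only requires locally Lipschitz right-hand sides.
\end{abstract}

\noindent\textbf{Key words:} Runge--Kutta--Chebyshev methods, mixed precision, order
preservation, multirate methods, discrete comparison principle.

\smallskip
\noindent\textbf{MSC:} 65L04, 65L06, 65L20, 65G50.

\section{Introduction}

Low-precision arithmetic is fast, but a time integrator that uses it for every
function evaluation generally stops converging once its error reaches the level of the
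roundoff. Explicit stabilized methods offer a way around this, because only one or two
of their many function evaluations are needed for accuracy. We consider such methods
for
\begin{equation}\label{eq:ode}
y'=f(y),\qquad y(0)=y^0,
\end{equation}
with $f:\R^N\to\R^N$ twice differentiable, and for the multirate problem
\begin{equation}\label{eq:mrode}
y'=f(y)=f_F(y)+f_S(y),\qquad y(0)=y^0,
\end{equation}
in which $f_F$ carries the severe stiffness and $f_S$ most of the cost.

The first- and second-order Runge--Kutta--Chebyshev methods, RKC1 and RKC2, go back to
van der Houwen and Sommeijer \cite{HS} and were analyzed by Verwer, Hundsdorfer and
Sommeijer \cite{VHS}. The multirate variant mRKC is due to Abdulle, Grote and Rosilho
de Souza \cite{AGR}. Croci and Rosilho de Souza \cite{CR} constructed mixed-precision
versions of all three. Their main result is that the order is preserved: this is
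\cite[Theorem~3.3]{CR} for \eqref{eq:ode} and \cite[Theorem~4.3]{CR} for
\eqref{eq:mrode}.

The proof in \cite{CR} solves the perturbed stage recurrence with a formula from
\cite{VHS} involving Chebyshev polynomials of the second kind. Two summation
identities then relate the resulting sums to the internal stability polynomials, and a
further lemma bounds the remainders \cite[Lemmas~3.1 and~3.2]{CR}. For RKC2 the
constant in that bound is computed without damping, and only approximately otherwise.
The multirate result also requires a linearized error recursion for the inner method
\cite[Lemma~4.2]{CR} and a consistency estimate from \cite{AGR}.

In this paper we prove both theorems without solving the recurrence. After a
rescaling, the stages are governed by the difference operator that annihilates the
Chebyshev polynomials $T_j$. This operator maps $T_j'$ to $2T_j$ and $T_j''$ to
$4T_j'$. Hence $T_j'$ and $T_j''$ supply the first two Taylor terms of each stage, and
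a multiple of the same $T_j'$ dominates what is left. The outcome is a single
inequality, Lemma~\ref{lem:key}, which gives consistency and controls the
perturbations at the same time. The only facts we take for granted about Chebyshev
polynomials are their recurrence and the zeros of $T_j$ and $T_j'$.

The closest earlier work is \cite{CR} together with \cite{VHS}. The terms we subtract
from the stages are the Taylor terms of the stage polynomials used there, the study of
stage defects is the approach of \cite{VHS}, and for RKC1 the case $w=0$ of
Lemma~\ref{lem:key} is contained in \cite[Lemmas~3.1 and~3.2]{CR}. Comparison with a
barrier is a classical tool for difference equations, and the passage to first
differences is familiar from Reinsch's version of Goertzel's algorithm
\cite[Section~2.3]{SB}. Another possible route is Grant's theory of perturbed
Runge--Kutta methods \cite{Gra}, extended to two-derivative methods in \cite{GGH}. It
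works with the Butcher tableau, so one would still have to verify the order conditions
of RKC and, for uniformity in the number of stages, bound the tableau.
Lemma~\ref{lem:key} replaces both steps. We are not aware of a published proof of the
two theorems other than the original one.

Section~\ref{sec:prelim} fixes the setting and the coefficients. The single-rate
schemes are treated in Section~\ref{sec:rkc} and the multirate scheme in
Section~\ref{sec:mrkc}. Section~\ref{sec:concl} comments on the scope of the argument.

\section{Preliminaries}\label{sec:prelim}

\subsection{Rounding error model and notation}

We work under the same convention as \cite{CR}.

\begin{assumption}
Only the low-precision operations produce rounding errors.
\end{assumption}

These errors are treated as arbitrary vectors of which only the size is known. We
study one step of size $\Dt$ from the point $y=\hy^n$, and $\norm{\cdot}$ is any norm
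on $\R^N$. We set
\[
B=1+\max_{\norm{z-y}\le1}\norm{f(z)},
\]
and we let $L$ be a Lipschitz constant on the ball $\norm{z-y}\le2$ for $f$ and, in
the case of \eqref{eq:mrode}, also for $f_F$. In the case of \eqref{eq:ode} we have
$\norm{f'(y)}\le L$, and there is a constant $M$ such that
\begin{equation}\label{eq:taylor}
\norm{f(y+d)-f(y)-f'(y)d}\le M\norm{d}^2\qquad\text{for }\norm{d}\le1.
\end{equation}
This follows from Taylor's theorem for small $d$ and from continuity for the
remaining $d$.

\subsection{The Runge--Kutta--Chebyshev coefficients}

Let $s$ be the number of stages, $\varepsilon\ge0$ the damping parameter, and
$\omega_0=1+\varepsilon/s^2$. The Chebyshev polynomials are given by $T_0(x)=1$,
$T_1(x)=x$ and $T_{j+1}(x)-2xT_j(x)+T_{j-1}(x)=0$. When no argument is shown,
$T_j,T_j',T_j''$ are evaluated at $\omega_0$. For a scalar or vector sequence $(z_j)$
we write
\[
(\D z)_j=z_{j+1}-2\omega_0z_j+z_{j-1},\qquad j\ge1.
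\]
Differentiating the recurrence once and twice gives
\begin{equation}\label{eq:cheb}
(\D T')_j=2T_j,\qquad(\D T'')_j=4T_j',\qquad
T_0'=T_0''=T_1''=0,\quad T_1'=1.
\end{equation}
The two methods are determined by the positive numbers
\begin{align*}
\text{RKC1 }(s\ge1):&\qquad \omega_1=T_s/T_s',\qquad b_j=1/T_j\quad(0\le j\le s),\\
\text{RKC2 }(s\ge2):&\qquad \omega_1=T_s'/T_s'',\qquad
b_j=T_j''/(T_j')^2\quad(2\le j\le s),\qquad b_0=b_1=b_2.
\end{align*}
In both cases $\mu_1=b_1\omega_1$ and, for $2\le j\le s$,
\begin{equation}\label{eq:coeff}
\mu_j=\frac{2\omega_1b_j}{b_{j-1}},\qquad
\nu_j=\frac{2\omega_0b_j}{b_{j-1}},\qquad
\kappa_j=-\frac{b_j}{b_{j-2}},\qquad
\gamma_j=-\mu_j(1-b_{j-1}T_{j-1}).
\end{equation}
The abscissae are $c_j=b_j\omega_1T_j'$. Direct substitution shows that
\begin{equation}\label{eq:norm}
c_s=1\quad\text{for both methods},\qquad
b_s\omega_1^2T_s''=1\quad\text{for RKC2}.
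\end{equation}

For fixed $s$, the finitely many numbers $c_j$ and $1/(b_jT_j)$ are trivially bounded.
The only purpose of the next lemma is to make our constants independent of $s$. The
bound $c_j\le1$ is well known \cite{VHS}, and the argument through the zeros is used
for Gegenbauer methods in \cite[Proposition~3.2]{SC}.

\begin{lemma}\label{lem:coeff}
Let $K=1$ for RKC1 and $K=\max\{5,4+\varepsilon\}$ for RKC2. Then $0<c_j\le1$ and
$1/b_j\le KT_j$ for $1\le j\le s$.
\end{lemma}

\begin{proof}
The function $\phi(\theta)=1/(\omega_0-\cos\theta)$ is positive and decreasing on
$(0,\pi)$. Writing logarithmic derivatives as sums over zeros, we have
\[
P_j:=\frac{T_j'}{T_j}=\sum_{i=1}^{j}\phi\Big(\frac{(i-\frac12)\pi}{j}\Big),
\qquad
Q_j:=\frac{T_j''}{T_j'}=\sum_{i=1}^{j-1}\phi\Big(\frac{i\pi}{j}\Big),
\]
and both sums increase with $j$. For RKC1, $c_j=P_j/P_s\le1$ and $1/b_j=T_j$. For RKC2
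and $j\ge2$, $c_j=Q_j/Q_s\le1$ and $1/(b_jT_j)=P_j/Q_j$. This ratio is at most $5$:
the terms of $P_j$ with $i\ge2$ add up to at most $Q_j$, and the first term is at most
$4\phi(\pi/j)\le4Q_j$ because $1-\cos2\theta\le4(1-\cos\theta)$. For RKC2 and $j=1$,
$c_1=c_2/(4\omega_0)\le1$ and $1/(b_1T_1)=4\omega_0\le4+\varepsilon$.
\end{proof}

\section{Order preservation for the mixed-precision RKC methods}\label{sec:rkc}

\subsection{The mixed-precision RKC schemes}

Given a step size $h>0$, a vector $v$ and corrections $g_1,\dots,g_{s-1}\in\R^N$,
consider the recurrence
\begin{equation}\label{eq:rec}
\begin{cases}
d_0=0,\qquad d_1=\mu_1hv,\\
d_j=\nu_jd_{j-1}+\kappa_jd_{j-2}+\mu_jh(v+g_{j-1})+\gamma_jhv,\qquad j=2,\dots,s.
\end{cases}
\end{equation}
A step of the mixed-precision RKC scheme of \cite{CR} is
\begin{equation}\label{eq:scheme}
\hy^{n+1}=y+d_s,\qquad\text{with }h=\Dt,\quad v=f(y),\quad g_j=\hat\Delta f_j,
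\end{equation}
where $\hat\Delta f_j$ is a low-precision approximation of
$\Delta f_j=f(y+d_j)-f(y)$. We measure its accuracy by
\[
\delta=\max_{1\le j<s}\norm{\hat\Delta f_j-\Delta f_j}
\qquad(\delta=0\text{ if }s=1).
\]
The exact RKC method is the case $\delta=0$. The first-order-preserving schemes of
\cite{CR} are defined by the requirement $\delta=O(\epsilon\Dt)$, where $\epsilon$ is
a small constant unrelated to the damping $\varepsilon$. The second-order-preserving
scheme requires $\delta=O(\Dt^2)$. In practice $s$ is selected by a stability
condition, but here it is arbitrary.

\subsection{Convergence analysis}

All our results rest on the following estimate for \eqref{eq:rec}.

\begin{lemma}\label{lem:key}
Let $w\in\R^N$, $G\ge0$ and $1\le k\le s$. If $\norm{g_j-c_jhw}\le G$ for $1\le j<k$,
then
\begin{equation}\label{eq:key}
\norm{d_k-c_khv-\tfrac12b_k\omega_1^2T_k''h^2w}\le Kc_khG.
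\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:coeff}, the recurrence for the rescaled stages $x_j=d_j/b_j$ reads
\[
x_0=0,\qquad x_1=\omega_1hv,\qquad(\D x)_j=2\omega_1h\,(T_jv+g_j/b_j).
\]
Define the remainder and its barrier by
\[
e_j=x_j-\omega_1hT_j'v-\tfrac12(\omega_1h)^2T_j''w,
\qquad \xi_j=KG\omega_1hT_j'.
\]
By \eqref{eq:cheb} we have $e_0=e_1=0$, $0=\xi_0\le\xi_1$ and, for $1\le j<k$,
\[
\norm{(\D e)_j}=\frac{2\omega_1h}{b_j}\norm{g_j-c_jhw}
\le2KG\omega_1hT_j=(\D\xi)_j.
\]
We claim that $\norm{e_j-e_{j-1}}\le\xi_j-\xi_{j-1}$ and $\norm{e_j}\le\xi_j$ for
$1\le j\le k$. Both hold for $j=1$. Suppose that they hold for some $j<k$. The
identity
\[
z_{j+1}-z_j=(z_j-z_{j-1})+2(\omega_0-1)z_j+(\D z)_j
\]
has nonnegative coefficients, so applying it to $z=e$ and $z=\xi$ gives
$\norm{e_{j+1}-e_j}\le\xi_{j+1}-\xi_j$. Adding $\norm{e_j}\le\xi_j$ gives
$\norm{e_{j+1}}\le\xi_{j+1}$, and the claim follows. The inequality
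$b_k\norm{e_k}\le b_k\xi_k$ is \eqref{eq:key}.
\end{proof}

In the schemes, $g_j$ is only known to be small once $d_j$ is. Since \eqref{eq:key}
involves only earlier corrections, this causes no circularity.

\begin{corollary}\label{cor:first}
Let $G\ge0$ satisfy $\norm{v}+KG\le B$. Suppose that, for each $1\le j<s$,
$\norm{d_j}\le Bh$ implies $\norm{g_j}\le G$. Then
\[
\norm{d_k-c_khv}\le Kc_khG\quad\text{and}\quad\norm{d_k}\le Bh,
\qquad k=1,\dots,s.
\]
In particular, $\norm{d_s/h-v}\le KG$.
\end{corollary}

\begin{proof}
We use induction on $k$. If $\norm{d_j}\le Bh$ for all $1\le j<k$, then
Lemma~\ref{lem:key} with $w=0$ gives the first inequality. Hence
$\norm{d_k}\le c_kh(\norm{v}+KG)\le Bh$.
\end{proof}

We can now prove \cite[Theorem~3.3]{CR}.

\begin{theorem}\label{thm:rkc}
Let $f$ be twice differentiable. If $\delta=O(\epsilon\Dt)$, then scheme
\eqref{eq:scheme} with the RKC1 or RKC2 coefficients satisfies
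\begin{equation}\label{eq:order1}
\hy^{n+1}=\hy^n+\Dt f(\hy^n)+O(\epsilon\Dt^2+\Dt^2).
\end{equation}
If $\delta=O(\Dt^2)$, then scheme \eqref{eq:scheme} with the RKC2 coefficients
satisfies
\begin{equation}\label{eq:order2}
\hy^{n+1}=\hy^n+\Dt f(\hy^n)+\tfrac12\Dt^2f'(\hy^n)f(\hy^n)+O(\Dt^3).
\end{equation}
Each expansion is uniform in $s$ whenever the hypothesis on $\delta$ is.
\end{theorem}

\begin{proof}
Let $G=LB\Dt+\delta$, and take $\Dt$ so small that $B\Dt\le1$ and $KG\le1$. If
$\norm{d_j}\le B\Dt$, then $\norm{g_j}\le L\norm{d_j}+\delta\le G$.
Corollary~\ref{cor:first} therefore gives
\begin{equation}\label{eq:stages}
\norm{d_j-c_j\Dt f(y)}\le Kc_j\Dt\,G,\qquad\norm{d_j}\le B\Dt,
\qquad j=1,\dots,s.
\end{equation}
The case $j=s$ is \eqref{eq:order1}.

For the second statement, let $w=f'(y)f(y)$ and split
\[
g_j-c_j\Dt\,w=\big(\hat\Delta f_j-\Delta f_j\big)
+\big(\Delta f_j-f'(y)d_j\big)+f'(y)\big(d_j-c_j\Dt f(y)\big).
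\]
By \eqref{eq:taylor} and \eqref{eq:stages}, the norms of the three terms are at most
$\delta$, $MB^2\Dt^2$ and $KL\Dt\,G$. Lemma~\ref{lem:key} with $k=s$, together with
\eqref{eq:norm}, yields
\begin{equation}\label{eq:explicit2}
\norm{d_s-\Dt f(y)-\tfrac12\Dt^2f'(y)f(y)}
\le K\Dt\,\big(\delta+MB^2\Dt^2+KL\Dt\,G\big).
\end{equation}
If $\delta=O(\Dt^2)$, the right-hand side is $O(\Dt^3)$. None of $B,L,M,K$ depends
on $s$.
\end{proof}

\begin{remark}
With $\delta=0$ the theorem gives the classical orders of RKC1 and RKC2, which were
not used in the proof. With $\delta=O(\epsilon\Dt)$, estimate \eqref{eq:explicit2}
shows that the remainder of the second-order expansion of RKC2 is
$O(\epsilon\Dt^2+\Dt^3)$.
\end{remark}

\begin{remark}
The hybrid scheme of \cite[Section~3.2]{CR} computes $\hat\Delta f_j$ with error
$O(\Dt^2)$ if $\norm{d_j-c_j\Dt f(y)}\le\norm{d_j}$, and with error $O(\epsilon\Dt)$
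otherwise. The theorem in \cite{CR} assumes that the first branch is taken. Whichever
branches occur, we have $G=O(\Dt)$, and \eqref{eq:stages} gives
$\norm{d_j}\ge c_j\Dt(\norm{f(y)}-KG)$. Thus the test succeeds at every stage once
$2KG\le\norm{f(y)}$. If $f(y)\ne0$, this holds for all sufficiently small $\Dt$.
\end{remark}

\section{Order preservation for the mixed-precision multirate RKC method}
\label{sec:mrkc}

\subsection{The mixed-precision mRKC scheme}

The multirate scheme for \eqref{eq:mrode} has $s\ge1$ outer stages and $m\ge2$ inner
stages. With $\beta=2-4\varepsilon/3>0$, its inner step size is
\begin{equation}\label{eq:eta}
\eta=\frac{6\Dt}{\beta s^2}\,\frac{m^2}{m^2-1}\le\frac{8\Dt}{\beta}.
\end{equation}
Again we do not need the stability conditions by which $s$ and $m$ are chosen. The
definition in \cite[Section~4]{CR} consists of three instances of \eqref{eq:rec}, each
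with the RKC1 coefficients for the stated number of stages. (The inner stages are
written there as $d_j/\eta$.)

\begin{enumerate}
\item[(a)] \emph{The averaged force} at a point $z$ is $\bar f_\eta(z)=d_m/\eta$,
computed with $m$ stages and
\[
h=\eta,\qquad v=f(z),\qquad g_j=f_F(z+d_j)-f_F(z).
\]
\item[(b)] \emph{Its mixed-precision version} at $y$ is $\tilde f_\eta(y)=d_m/\eta$,
computed with $m$ stages and
\[
h=\eta,\qquad v=f(y),\qquad\norm{g_j-(f_F(y+d_j)-f_F(y))}\le\delta_F.
\]
\item[(c)] \emph{The time step} is $\hy^{n+1}=y+d_s$, computed with $s$ stages and
\[
h=\Dt,\qquad v=\tilde f_\eta(y),\qquad
\norm{g_j-(\bar f_\eta(y+d_j)-\bar f_\eta(y))}\le\delta_\eta.
\]
\end{enumerate}
In (b) and (c) the $g_j$ are evaluated in low precision, and the accuracy required in
\cite{CR} is
\begin{equation}\label{eq:mreq}
\delta_F=O(\epsilon\eta),\qquad\delta_\eta=O(\epsilon\Dt).
\end{equation}

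\subsection{Convergence analysis}

We compare both $\bar f_\eta$ and $\tilde f_\eta$ directly with $f$. This makes an
error recursion between them unnecessary, and gives \cite[Theorem~4.3]{CR} without any
use of derivatives.

\begin{theorem}\label{thm:mrkc}
Let $f_F$ and $f_S$ be locally Lipschitz. Under \eqref{eq:mreq}, the mixed-precision
mRKC scheme satisfies
\[
\hy^{n+1}=\hy^n+\Dt\big(f_F(\hy^n)+f_S(\hy^n)\big)+O(\epsilon\Dt^2+\Dt^2).
\]
The expansion is uniform in $s$ and $m$ whenever \eqref{eq:mreq} is.
\end{theorem}

\begin{proof}
Set
\[
G_a=LB\eta,\qquad G_b=G_a+\delta_F,\qquad G_c=LB\Dt+2G_a+\delta_\eta,
\]
and take $\Dt$ so small that $B\max\{\Dt,\eta\}\le1$ and $G_b+G_c\le1$. We apply
Corollary~\ref{cor:first}, where now $K=1$, to each of the three recurrences.

In (a) with $\norm{z-y}\le1$, and in (b), we have $\norm{v}\le B-1$. Moreover,
$\norm{d_j}\le B\eta$ implies $\norm{g_j}\le G_a$ and $\norm{g_j}\le G_b$,
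respectively. Hence
\begin{equation}\label{eq:inner}
\norm{\bar f_\eta(z)-f(z)}\le G_a\quad\text{for }\norm{z-y}\le1,
\qquad\norm{\tilde f_\eta(y)-f(y)}\le G_b.
\end{equation}
In (c) we therefore have $\norm{v}+G_c\le\norm{f(y)}+G_b+G_c\le B$, and
$\norm{d_j}\le B\Dt$ implies
\[
\norm{g_j}\le\norm{f(y+d_j)-f(y)}+2G_a+\delta_\eta\le G_c.
\]
Thus $\norm{d_s/\Dt-\tilde f_\eta(y)}\le G_c$. Combining this with \eqref{eq:inner},
we obtain
\[
\norm{\hy^{n+1}-y-\Dt f(y)}\le\Dt\,(G_b+G_c)
=\Dt\,\big(LB(\Dt+3\eta)+\delta_F+\delta_\eta\big).
\]
The result follows from \eqref{eq:eta} and \eqref{eq:mreq}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The order-preservation theorems of \cite{CR} all follow from inequality
\eqref{eq:key}. The choice $w=0$ gives first order, the choice $w=f'(y)f(y)$ gives
second order, and three applications with $w=0$ give the multirate result. The
Chebyshev coefficients enter the error bounds only through $K$, which equals $1$ for
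RKC1 and $5$ for RKC2 with any damping $\varepsilon\le1$.

Like the original statements, Theorems~\ref{thm:rkc} and~\ref{thm:mrkc} describe the
limit $\Dt\to0$, and their constants involve the Lipschitz constant of $f$. Error
propagation for large $\Dt L$ is a separate question, which we have not addressed. It
is studied under additional hypotheses in \cite[Theorems~3.4--3.6]{CR}, where the
matrix-valued solution formula of \cite{VHS} remains the natural tool.

\end{document}
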